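# Stable Low-Rank POMDPs Have the Minimax Rate of Contextual Bandits under Arbitrary Function Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for partially observable Markov decision processes (POMDPs) with large observation spaces usually require a finite basis or a finite cover of the models. We instead characterize the sample complexity for every function class in terms of a one-step problem. We consider POMDPs with finitely many actions, low-rank transitions, and an $m$-step stability property shared by undercomplete, revealing, and decodable models. The emission kernels and state features come from an arbitrary class that contains one informative emission kernel, and the dynamics are otherwise unrestricted. We prove that finding an $\varepsilon$-optimal policy has the same minimax sample complexity as a two-armed contextual bandit over that class, up to a factor in the sample size and in the accuracy. For fixed $m$, this factor is polynomial in the rank, the horizon, the number of actions, the stability constant, and $\log(1/\varepsilon)$. Thus the two problems are learnable for the same classes, with the same exponent of $\varepsilon$. The proof is a black-box reduction to regression on a single observation. The reduction is not computationally efficient.

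## 1 Introduction

An agent that cannot see the state must learn to interpret its observations, and it must learn to act over a long horizon using memory. The first task already arises in contextual bandits. How much does the second one add?

In MDPs with linear structure, the horizon costs only a polynomial factor over bandits. Cai, Yang and Wang (2022) sought a counterpart for POMDPs with infinite state and observation spaces. They obtained one for undercomplete POMDPs whose state and observation distributions have known finite bases. Later work replaced the bases by a cover of the model class. Such conditions are sufficient but not necessary. They pay for modeling the distribution of the observations, although a decision depends only on what an observation says about the state.

This paper answers the question for all function classes at once. Let $N_{\rm P}(\varepsilon)$ be the minimax number of episodes for the stable low-rank POMDPs built from a class with one informative emission kernel. Let $N_{\rm B}(\varepsilon)$ be the minimax number of rounds for a two-armed contextual bandit over that class. We prove that
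$$N_{\rm B}(2\gamma\varepsilon)\le N_{\rm P}(\varepsilon)\le \Lambda\, N_{\rm B}(\varepsilon/\Lambda).$$
Here $\gamma$ is the stability constant. For a fixed window length, $\Lambda$ is polynomial in the rank, the horizon, the number of actions, $\gamma$, and $\log(1/\varepsilon)$. The class need not be convex, parametric, or totally bounded.

Three difficulties have to be overcome without losing a power of $\varepsilon$.

1. **There are no labels.** Running a supervised learner on guessed labels gives an exponentially long list of hypotheses, and selecting from that list ruins the rate. We show that, in a low-rank system, co-training with an agreement test roughly halves the logarithm of the list size in each pass.
2. **There is no model class to be optimistic over.** We instead run a backward recursion on sets of finite-memory value functions.
3. **Policies depend on the whole history.** Their Bellman errors average over exponentially many memory states. An interpolation argument turns an average error of size $\Delta$ into one new experiment using $\tilde O(\Delta^{-2})$ samples.

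### 1.1 Related Work

Jin et al. (2020) and Liu et al. (2022) learn tabular undercomplete and revealing POMDPs, and Efroni et al. (2022) learn decodable ones. The most general guarantees are those of Chen et al. (2023a), Liu et al. (2023), Zhan et al. (2023), and Zhong et al. (2022). They scale with a covering number, or a similar measure, of the full model class. Our stability assumption is a form of the B-stability of Chen et al. (2023a). Uehara et al. (2022) avoid emission densities by using link functions. They require given classes of policies and links, and their bounds are exponential in the policy's memory. Chen et al. (2023b) prove lower bounds for tabular classes. To our knowledge, no earlier POMDP bound is matched by a lower bound for every class.

Another line of work compares Block MDPs with regression computationally. Under a cryptographic assumption, Golowich et al. (2024) rule out efficient reductions to regression on one observation. Rohatgi and Foster (2025) show that regression on two observations is a minimal oracle for reward-free exploration. Our result shows that one observation suffices statistically, even under partial observability. Amortila et al. (2024) study the complementary question of which latent dynamics remain learnable under rich observations.

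Several of our tools have earlier sources. Running a learner on invented labels is the method of Hopkins et al. (2024), whose general reduction costs an extra factor $\varepsilon^{-2}$. Alternating between views goes back to Breiman and Friedman (1985) and Blum and Mitchell (1998). We also use maximal volume (Goreinov and Tyrtyshnikov, 2001) and the dyadic decomposition of real interpolation (Bergh and Löfström, 1976). The outer loop follows Jiang et al. (2017). The finite-memory representation of values comes from Cai et al. (2022) and Uehara et al. (2022). Recovering a regression function from threshold decisions is in the spirit of Langford and Zadrozny (2005).

### 1.2 Notation

For a signed measure $x$, we write $\|x\|_1$ for its total variation norm, $x(f)=\int f\,dx$, and $x\cdot f$ for the measure with density $f$ with respect to $x$. The $L^1$ norm of a function of a random variable is taken under that variable's law. The letter $c$ denotes absolute constants that may change, and signs take values in $\{\pm1\}$. Spaces are standard Borel, and algorithms are jointly measurable in their inputs and randomness.

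We use two standard facts. A bounded subset of a $d$-dimensional space contains a *spanner*: at most $d$ elements that generate all the others with coefficients in $[-2,2]$, or in $[-1,1]$ if the set is compact (Awerbuch and Kleinberg, 2008). A finite-dimensional normed space has an *Auerbach basis*: unit vectors whose coordinate functionals have norm one.

## 2 Preliminaries

### 2.1 Reinforcement Learning for POMDPs

There are $A\ge2$ actions and $H\ge2$ steps. An episode starts at $s_1\sim\mu$. At step $h$, the agent sees $o_h\sim\mathcal E_h(\cdot|s_h)$, chooses $a_h$, and earns $r_h(o_h,a_h)\in[0,1]$. The next state is $s_{h+1}\sim\mathcal T_h(\cdot|s_h,a_h)$, where $s_{H+1}$ is a fixed terminal state. The reward functions are known, while $\mu,\mathcal T,\mathcal E$ are unknown. Policies may be randomized and may use the whole history. Let $J(\pi)$ be the expected total reward and $J^*=\sup_\pi J(\pi)$.

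Write $\mathcal T_hf(s,a)=\int f\,d\mathcal T_h(\cdot|s,a)$, and set
$$U_1=\operatorname{span}\{\mu\},\qquad U_{h+1}=\operatorname{span}\{\mathcal T_h(\cdot|s,a)\}_{s,a}.$$
When $U_h$ is finite-dimensional, it contains every conditional law of $s_h$ given the past.

### 2.2 Arbitrary Function Approximations

A *layer* is a pair $(\mathcal E,\Psi)$, where $\mathcal E$ is an emission kernel and $\Psi$ is a linear space of signed measures on the states with $\dim\Psi\le d$. The agent is given an arbitrary set $\mathcal C$ of layers.

**Assumption 2.1** (Realizability). For each $h$ there is a space $\Psi_h$ such that $(\mathcal E_h,\Psi_h)\in\mathcal C$ and $x\cdot\mathcal T_hf(\cdot,a)\in\Psi_h$ for all $x\in U_h$, bounded $f$, and actions $a$.

Taking $f=1$ gives $U_h\subset\Psi_h$, so the transitions have rank at most $d$. The space $\Psi_h$ plays the role of the span of the state basis in Cai et al. (2022), but it need not be known.

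Fix $m\le H$. The *window* at step $h$ is $Z_h=(o_t,a_t)_{h\le t\le \min(h+m-1,H)}$. For $s_h\sim x$, let $\mathbb M_hx$ be the law of $Z_h$ under uniform actions. Let $\mathbb P^\pi_hx$ be the law of $(o_t,a_t)_{t\ge h}$ under a policy $\pi$ for steps $h,\dots,H$. Both maps extend linearly to signed $x$.

**Assumption 2.2** (Stability). For a known $\gamma\ge1$, we have $\|\mathbb P_h^\pi x\|_1\le\gamma\|\mathbb M_hx\|_1$ for all $h$, $\pi$, and $x\in U_h$.

Undercomplete POMDPs satisfy this with $m=1$; see Section A for other examples. The last assumption lets an observation carry a reward.

**Assumption 2.3** (One informative layer). Some $(\mathcal E^\circ,\Psi^\circ)\in\mathcal C$ has probability measures $\psi_\pm\in\Psi^\circ$ with $\|\mathcal E^\circ\psi_+-\mathcal E^\circ\psi_-\|_1\ge2/\gamma$.

Let $N_{\rm P}(\varepsilon)$ be the least number of episodes with which one algorithm returns an $\varepsilon$-optimal policy, with probability at least $3/4$, in every POMDP satisfying Assumptions 2.1 and 2.2.

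### 2.3 The One-Step Problems

Take $(\mathcal E,\Psi)\in\mathcal C$. Draw a state $s$ and a label $Y\in\{\pm1\}$ so that both measures $\Pr(s\in\cdot\,,Y=\pm1)$ lie in $\Psi$. Then draw $o\sim\mathcal E(\cdot|s)$. We call the resulting law of $(o,Y)$ *admissible*.

In the *bandit problem*, each round draws $(o,Y)$ from an unknown admissible law and shows $o$. Arm 1 pays $Y$, and arm 0 pays $z(o)$ for a known function $z$ with values in $[-1,1]$ (compare Woodroofe, 1979). Let $N_{\rm B}(\varepsilon)$ be the least number of rounds that suffices, for all such instances, to return an $\varepsilon$-optimal decision rule with probability at least $3/4$.

An *$(n,\eta)$-learner* for a family of laws of $(Z,Y)$ maps $n$ samples to a function $f$ with values in $[-1,1]$. Under each law in the family, it achieves $\|f-\mathbb E[Y|Z]\|_1\le\eta$ with probability at least $3/4$. By convention, $n\ge\eta^{-2}$. Let $N_{\rm R}(\eta)$ be the least such $n$ for the admissible laws. All three complexities may be infinite.

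**Lemma 2.4.** Under Assumption 2.1, let $u$ be side information such that the laws $x_u$ of $s_h$ given $u$ lie in $U_h$. Run step $h$ with a uniform action, and draw $Y$ from a kernel of $(u,a_h,s_{h+1})$. Then the law of $(o_h,Y)$ is admissible.

*Proof.* Given $s_h$, the label is independent of $o_h$. Each measure $\Pr(s_h\in\cdot\,,Y=y)$ is an average of measures $x_u\cdot\mathcal T_hf(\cdot,a)$, which lie in the finite-dimensional space $\Psi_h$. ∎

## 3 Algorithm

The algorithm accesses $\mathcal C$ only through a learner for admissible laws. Let $\ell=\log(dAH\gamma/\varepsilon)$. With a large absolute constant $c_1$, set
$$q=\lceil c_1d\ell\rceil,\quad B=2\gamma H,\quad L=2A(1+dB),\quad \Delta=\frac{\varepsilon}{8HL},$$
$$\theta=\frac{L\Delta}{12d^2\lceil\log_2(2d/\Delta)\rceil},\quad \beta=\frac{\theta}{\sqrt{8q}},\quad \eta=\frac{\beta}{40q^2A^2d\gamma H}.$$
We round the rewards down to multiples of $\eta$. This lowers every value by at most $H\eta$ and does not affect the assumptions. In Sections 3, 4.2, and D, values refer to the rounded rewards.

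### 3.1 Probes and Tests

A *probe* for step $h$ is a policy for the first $h-1$ steps, together with a random sign $\sigma$ computed from its history and internal randomness. Its measure $x=\mathbb E[\sigma\mathbf 1\{s_h\in\cdot\}]$ lies in $U_h$ and has norm at most one.

The algorithm keeps $q_h\le q$ probes for step $h$, with measures $x_{h,i}$. *Experiment $h$* draws a uniform index $\iota\in[q_h]$, runs that probe, and plays uniform actions from step $h$ on.

For $h\ge2$, run experiments $h-1$ and $h$ independently and toss a fair coin. Let $X$ consist of the coin, both indices, both signs, and $(o_{h-1},a_{h-1})$ from the first episode. Let $X'$ be the window $Z_h$ of the episode selected by the coin.

A vector $g_h$ of at most $d$ sign-valued functions of the window is an *$\eta$-test system* if there is a map $\phi\mapsto\alpha(\phi)$ such that, for all bounded $w$ and $\phi$,
$$\|\alpha(\phi)\|_\infty\le2\|\phi\|_\infty,\qquad \big|\mathbb E\big[w(X)\,(\phi-\alpha(\phi)^\top g_h)(X')\big]\big|\le\eta\|w\|_\infty\|\phi\|_\infty. \tag{3.1}$$
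We also require $\alpha(\phi)$ to be a linear function of finitely many numbers $\mathbb E[w_i(X)\phi(X')]$, with bounded $w_i$.

For $h=1$, we take $g_1=1$ and $\alpha(\phi)=(\mathbb M_1\mu)(\phi)$, which is exact on $U_1$. The vector $g_{H+1}$ is empty.

**Lemma 3.1** (Tests). Under Assumption 2.1, an $\eta$-test system can be found with probability $1-\delta$ from $\Lambda' N_{\rm R}(\eta/\Lambda')$ episodes, where $\Lambda'=(A\log(2/\delta))^c(2d\ell)^{c\log_2(2m)}$.

Section 5 gives the construction.

### 3.2 Operator Estimation

We represent a value function at step $h$ by $\alpha^\top g_h$. Going backward in $h$, we build a finite set $\mathcal N_h$ of coefficient vectors, called *nodes*. The set $\mathcal N_{H+1}$ contains only the empty vector.

A *rule* $\kappa$ maps $o_h$ to an action $a(o_h)$ and a node $\alpha'(o_h)\in\mathcal N_{h+1}$. In experiment $h$, let $W\in\mathbb R^{q_h}$ have entries $W_i=q_h\sigma\mathbf 1\{\iota=i\}$, and define
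$$F_\kappa=A\,\mathbf 1\{a_h=a(o_h)\}\big(r_h(o_h,a_h)+\alpha'(o_h)^\top g_{h+1}(Z_{h+1})\big),$$
$$y(\kappa)=\mathbb E[WF_\kappa],\qquad G_h=\mathbb E[Wg_h(Z_h)^\top].$$
Thus $G_h\alpha=y(\kappa)$ is a finite-memory Bellman equation, evaluated on the probes.

With $g_{h+1,0}=1$, let
$$f_{i,a,j}(o)=\mathbb E[\mathbf 1\{\iota=i,a_h=a\}\,\sigma\, g_{h+1,j}(Z_{h+1})\mid o_h=o].$$
Then $y(\kappa)=\mathbb E[M(o_h;\kappa(o_h))]$, where
$$M_i(o;a,\alpha')=q_hA\Big(f_{i,a,0}(o)r_h(o,a)+\sum_{j\ge1}f_{i,a,j}(o)\alpha'_j\Big).$$
By Lemma 2.4, each $f_{i,a,j}$ is the regression function of an admissible law. We learn it to $L^1$ error $\eta$ and round the result toward zero to a multiple of $\eta$. This defines $\hat M$.

Let $\mathcal B$ be an $\eta$-net of the unit $\ell^1$ ball of $\mathbb R^{q_h}$, of size at most $(3/\eta)^q$. For $b\in\mathcal B$, let $\kappa_b(o)$ maximize $b^\top\hat M(o;a,\alpha')$, breaking ties in a fixed order. From fresh episodes, compute estimates $\hat y_b$ of $y(\kappa_b)$ and $\hat G_h$ of $G_h$, with entrywise error at most $\eta$.

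The set $\mathcal N_h$ consists of the vectors $\alpha$ with entries in $\eta\mathbb Z\cap[-B,B]$ for which some distribution $p_\alpha$ on $\mathcal B$ satisfies
$$\Big\|\hat G_h\alpha-\sum_bp_\alpha(b)\hat y_b\Big\|_\infty\le\beta. \tag{3.2}$$

### 3.3 Optimistic Explorations

The first probe of each step plays uniformly and outputs $\sigma=1$, so $x_{1,1}=\mu$. The optimistic policy $\hat\pi$ starts from the node $\alpha_1\in\mathcal N_1$ that maximizes $(\hat G_1\alpha)_1$. At step $h$, it draws $b\sim p_{\alpha_h}$ and sets $(a_h,\alpha_{h+1})=\kappa_b(o_h)$.

Define the residual
$$\rho_h(\alpha,\xi)=\alpha^\top g_h(Z_h)-\sum_bp_\alpha(b)F_{\kappa_b}.$$
Here $\xi$ lists $a_h$, $g_h(Z_h)$, $g_{h+1}(Z_{h+1})$, $r_h(o_h,\cdot)$, and the rounded estimates $\hat f_{i,a,j}(o_h)$. These determine the right-hand side. Thus $\rho_h$ is a known finite matrix with entries in $[-L,L]$, and the logarithms of its dimensions are $O(qAd\log(1/\eta))$.

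Follow $\hat\pi$ for $h-1$ steps and then play uniformly. In this experiment, let $e_h=\mathbb E[\rho_h(\alpha_h,\xi)]$. The joint law of $(\alpha_h,\xi)$ has rank at most $d$, because it factors through $U_h$. The next lemma turns a large $e_h$ into a probe.

**Lemma 3.2** (Probe extraction). Let $\rho\in[-1,1]^{\mathcal N\times\Xi}$ be known. Suppose that the joint law of $(\alpha,\xi)$ has rank at most $d$ and that $\mathbb E\rho(\alpha,\xi)\ge\Delta$. Put $K=\lceil\log_2(2d/\Delta)\rceil$. From
$$O\big(d^4K^2\Delta^{-2}\log(2K|\mathcal N||\Xi|/\delta)\big)$$
samples, one can find $w:\mathcal N\to[-1,1]$ such that, with probability $1-\delta$,
$$\max_{\alpha^\circ\in\mathcal N}\big|\mathbb E[w(\alpha)\rho(\alpha^\circ,\xi)]\big|\ge\Delta/(12d^2K).$$

**Algorithm 1** (Optimistic exploration with probes)

1. Give every step its first probe.
2. Compute test systems $g_2,\dots,g_H$ by Lemma 3.1.
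3. Compute $\mathcal N_H,\dots,\mathcal N_1$ and the policy $\hat\pi$.
4. Estimate each $e_h$ to within $\varepsilon/(8H)$. If every estimate is at most $\varepsilon/(4H)$, return $\hat\pi$.
5. Otherwise, choose a violating $h$ and apply Lemma 3.2 to $\rho_h/L$. Add the probe that follows $\hat\pi$ and outputs a sign with mean $w(\alpha_h)$. Go to line 2.

The algorithm aborts if a node set is empty or some $q_h$ reaches $q$.

## 4 Theoretical Results

### 4.1 Sample Efficiency

**Theorem 4.1.** There is an absolute constant $c$ with the following property. Let $\mathcal C$ be any class of layers of dimension at most $d$ that satisfies Assumption 2.3. Let $\varepsilon\in(0,1/2)$ and
$$\Lambda=(AH\gamma)^c\,\big(2d\log(dAH\gamma/\varepsilon)\big)^{c\log_2(2m)}.$$
Then the minimax sample complexity of the POMDPs satisfying Assumptions 2.1 and 2.2 obeys
$$N_{\rm B}(2\gamma\varepsilon)\le N_{\rm P}(\varepsilon)\le\Lambda\,N_{\rm B}(\varepsilon/\Lambda).$$
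Moreover, $N_{\rm P}(\varepsilon)\le\Lambda N_{\rm R}(\varepsilon/\Lambda)$ and $N_{\rm R}(\varepsilon)\le\Lambda N_{\rm B}(\varepsilon/\Lambda)$.

Hence these POMDPs are learnable at every accuracy exactly when the bandit is. With the other parameters fixed, $N_{\rm P}(\varepsilon)=\varepsilon^{-p+o(1)}$ if and only if $N_{\rm B}(\varepsilon)=\varepsilon^{-p+o(1)}$. The comparator is the best history-dependent policy.

Section A gives explicit rates, including for classes with no finite cover in total variation, where the model-covering bounds give no guarantee. We have not optimized $c$. If $m$ grows, $\Lambda$ is only quasi-polynomial. The running time is exponential.

### 4.2 Proof Sketch

Call an iteration *accurate* if its test systems, estimates, and probe extraction meet their stated guarantees. The following lemmas hold under Assumptions 2.1 and 2.2.

**Lemma 4.2** (Optimism). In an accurate iteration, all node sets are nonempty and $(G_1\alpha_1)_1\ge J^*-\beta$.

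**Lemma 4.3** (Decomposition). We have $(G_1\alpha_1)_1-J(\hat\pi)=\sum_{h=1}^He_h$.

**Lemma 4.4** (Number of probes). While all iterations are accurate, every step has fewer than $q$ probes.

The first two lemmas show that the returned policy is near-optimal, and the third shows that the algorithm stops. This bounds $N_{\rm P}$ by $N_{\rm R}$. A binary search bounds $N_{\rm R}$ by $N_{\rm B}$, and embedding the bandit in two steps gives the lower bound. Section C contains the full proof.

## 5 Learning Tests via Co-Training

Let $(X,X')$ be any pair for which the form $Q(w,g)=\mathbb E[w(X)g(X')]$ has rank at most $d$. In this section and Section E, $\eta\in(0,1/2)$ is a free parameter. Put $\lambda=c_2d^2\eta\log(2/\eta)$, where $c_2$ is a large absolute constant.

For tuples $(w_i)_{i\le k}$ and $(g_j)_{j\le k}$ of functions bounded by one, define the *volume* as
$$\lambda^{-k}|\det\Sigma|,\qquad\text{where }\Sigma_{ij}=Q(w_i,g_j).$$
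Empty tuples have volume one, and the volume vanishes for $k>d$. Let $v^*\in[1,\infty)$ be the supremum of all volumes.

Suppose that the volume is at least $v^*/2$, and set $\alpha(\phi)=\Sigma^{-1}(Q(w_i,\phi))_i$. For $w,\phi$ bounded by one,
$$\|\alpha(\phi)\|_\infty\le2,\qquad |Q(w,\phi-\alpha(\phi)^\top g)|\le2\lambda,\qquad |(\Sigma^{-1})_{ij}|\le2/\lambda. \tag{5.1}$$
Indeed, these quantities are ratios of determinants with denominator $\det\Sigma$. The numerators are obtained by replacing a column, adding a row and a column, and deleting a row and a column, respectively. The same bounds hold with the views exchanged.

**Lemma 5.1** (Two views). Suppose that each view has an $(n,\eta)$-learner for all labels drawn from the other view. From $n\,(2d\log(2/\eta)\log(2/\delta))^c$ samples of $(X,X')$, one can find sign-valued tuples whose volume is at least $v^*/2$ with probability $1-\delta$.

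The procedure is as follows. Let $T=\lceil\log_2(1/\eta)\rceil+1$ and $\delta_0=\delta(\eta/3)^d/(cdT)$. By Lemma F.1, both learners can be given error $\eta_1=5\eta$ and failure probability $\delta_0$, using $n_1=O(n\log(1/\delta_0))$ samples. Every pass uses fresh data.

**Pass 0.** Draw $n_1$ copies of $X'$. Run the learner on them $\lceil2e^{2n_1\lambda}\delta_0^{-1}\log(1/\delta_0)\rceil$ times, with independent uniformly random labels. List 0 consists of the signs of the outputs.

**Pass $t=1,\dots,T$.** Suppose that list $t-1$ consists of functions of $X$; the other case is symmetric. Its *labelers* are the functions $\varphi=(2d)^{-1}\sum_{i\le d}b_iw_i$, with $w_i$ in the list and $b_i\in\eta\mathbb Z\cap[-1,1]$.

1. Draw $2d+1$ batches of $n_1$ pairs. For each labeler and batch, label each $X'$ by a sign with mean $\varphi(X)$, and run the learner.
2. Measure empirical $L^1$ distances between the outputs on a separate sample.
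3. Keep a labeler's first output if it is within $5\eta_1$ of each of its other $2d$ outputs.
4. Take a maximal set of kept outputs with pairwise distances above $10\eta_1$. List $t$ consists of their signs and the constant $1$.

**Selection.** Estimate $Q$ to within $\eta$ on all pairs from the last two lists. Return the tuples of size at most $d$ with the largest estimated volume.

To apply this to windows, we need a learner for several observations at once. For an interval $I=\{t,\dots,t'\}$, draw any $(u,s_t)$ such that the laws of $s_t$ given $u$ lie in $U_t$. Play uniformly through $I$ to obtain $Z_I=(o_h,a_h)_{h\in I}$. A label drawn from a kernel of $(u,s_{t'+1})$ is *exterior*.

Let $n^{(j)}(\eta)$ be the least $n$ such that every interval of length at most $2^j$ has an $(n,\eta)$-learner for all exterior labels, in all POMDPs satisfying Assumption 2.1.

**Lemma 5.2** (Windows). With $P=(2d\log(2/\eta))^c$,
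$$n^{(0)}(\eta)\le c\log(2A)\,N_{\rm R}(\eta/(10A)),\qquad n^{(j+1)}(\eta)\le P\,n^{(j)}(\eta/P).$$

## A Examples

### A.1 Verification of the Assumptions

With $S$ latent states, let $\Psi_h$ contain all signed measures, so that $d=S$. For transitions of rank $d_0$ on any state space, the measures in Assumption 2.1 span at most $Ad_0^2$ dimensions.

Markov kernels contract $\|\cdot\|_1$. Hence the revealing condition $\|x\|_1\le\gamma\|\mathbb M_hx\|_1$ on $U_h$ implies Assumption 2.2. The undercompleteness of Cai et al. (2022) gives this condition with $m=1$.

If every full window determines its last state, Assumption 2.2 holds with $\gamma=A^{m-1}$. Changing the first $m-1$ actions from uniform costs at most this factor, and the rest of the trajectory is generated by a Markov kernel.

### A.2 Explicit Rates

Fix $m$. Here $\tilde O$ hides logarithms and polynomial factors in $d,A,H,\gamma$.

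**Linear kernel POMDPs.** In the example of Cai et al. (2022), the transitions have low rank and the emission densities lie in a known $d_q$-dimensional space. Admissible densities then lie in a known space of dimension $2d_q$. The minimum distance estimator learns them to $L^1$ error $\eta$ from $O(d_q/\eta^2)$ samples (Devroye and Lugosi, 2001). By (F.1) and Theorem 4.1, $N_{\rm P}(\varepsilon)=\tilde O(d_q/\varepsilon^2)$. Neither known state features nor a kernel eigenvalue bound is needed.

**Unknown base measure.** Take $S$ states and $\mathcal E(do|s)\propto e^{\phi_s(o)}\nu(do)$. The functions $\phi_s$ lie in a class $\mathcal G$ bounded by a constant, and $\nu$ is an arbitrary unknown probability measure. On an infinite observation space, these emission laws have no finite cover in total variation.

The regression functions have the form $\sum_sy_sp_se^{\phi_s}/\sum_sp_se^{\phi_s}$, with $p$ in the simplex and $|y_s|\le1$. They are Lipschitz in $(p,y,\phi)$. Least squares over a finite cover of these functions, followed by Theorem 4.1, gives
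$$N_{\rm P}(\varepsilon)=\tilde O\big((1+\log\mathcal N_\infty(\mathcal G,\varepsilon/(c\Lambda)))/\varepsilon^2\big),$$
where $\mathcal N_\infty$ is the covering number in the supremum norm. For a bounded linear class of dimension $k$, this is $\tilde O(k/\varepsilon^2)$.

For a Hölder ball of smoothness $b$ on $[0,1]^k$, the bound is $\tilde O(\varepsilon^{-2-k/b})$. This exponent is optimal when $S\ge2$ and $\gamma$ is large enough for Assumption 2.3. Indeed, with uniform $\nu$, every function of small Hölder norm is a regression function. The classical regression lower bound (Stone, 1982) then transfers through Theorem 4.1.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

The form $Q$ factors through $U_h$, so its rank is at most $d$. Labels drawn from $X$ are exterior for the window $X'$.

Write $X=(V,o_{h-1},a_{h-1})$, where $V$ takes at most $8q^2$ values. Labels drawn from $(V,X')$ are exterior for the interval $\{h-1\}$, with the second episode included in $u$. Lemmas 5.2 and F.2 therefore supply learners for both views.

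Apply Lemma 5.1 at an accuracy for which $2\lambda\le\eta$. Then (5.1) gives (3.1). The recursion of Lemma 5.2 is used $\lceil\log_2m\rceil$ times. Since $m\le H$, the logarithm of every inverse accuracy involved is $O(\ell^2)$. Each level thus costs a factor $(2d\ell)^c$, which gives $\Lambda'$. ∎

### B.2 Proof of Lemma 3.2

Let $C_1$ and $C_2$ be the absolutely convex hulls of the columns and the rows of $\rho$, respectively. For $0\le j\le K$, define
$$\mathcal W_j=\{w\in2^jC_1:\|w\|_\infty\le1\},\qquad \mathcal G_j=\{g\in2^jC_2:\|g\|_\infty\le1\}.$$
The *score* of $(j,w,g)$, with $w\in\mathcal W_j$ and $g\in\mathcal G_j$, is $2^{-j}\mathbb E[w(\alpha)g(\xi)]$. Since $2^{-j}g\in C_2$, the score is at most $\max_{\alpha^\circ}|\mathbb E[w(\alpha)\rho(\alpha^\circ,\xi)]|$. Let $\tau$ be the largest score.

**A large score exists.** Let $P_\xi\in\mathbb R^{\mathcal N}$ be the columns of the joint probability matrix, and let $U$ be their span. By linear programming duality,
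$$|u|_j:=\max_{w\in\mathcal W_j}\langle u,w\rangle=\min_{u'\in\mathbb R^{\mathcal N}}\big\{\|u'\|_1+2^j\|\rho^\top(u-u')\|_\infty\big\}. \tag{B.1}$$
These seminorms increase with $j$, and $\|\rho^\top u\|_\infty=|u|_0\le|u|_j\le\|u\|_1$.

Fix $j\ge1$. Choose at most $d$ elements $w_l\in\mathcal W_j$ whose restrictions to $U$ form a linearly independent spanner, with coefficients in $[-1,1]$, of all restrictions of $\mathcal W_j$. Choose $u_l\in U$ with $\langle u_l,w_{l'}\rangle=\mathbf 1\{l=l'\}$. Then $|u_l|_j\le1$, and each $u\in U$ decomposes as
$$u=\sum_l\langle u,w_l\rangle u_l+u_0,\qquad |u_0|_j=0. \tag{B.2}$$
Let $u_l'$ attain the minimum in (B.1) for $u_l$, and put $L_ju=\sum_l\langle u,w_l\rangle u'_l$. Since $\rho^\top u_0=0$,
$$\|L_ju\|_1+2^j\|\rho^\top(u-L_ju)\|_\infty\le d|u|_j. \tag{B.3}$$
This also holds for $j=0$ with $L_0=0$. Hence $D_j=L_j-L_{j-1}$ satisfies
$$\|D_ju\|_1\le2d|u|_j,\qquad\|\rho^\top D_ju\|_\infty\le3d\,2^{-j}|u|_j.$$
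In particular, $g_l=2^j\rho^\top D_ju_l/(3d)$ belongs to $\mathcal G_j$. Applying (B.2) to $P_\xi$ gives
$$\sum_\xi(\rho^\top D_jP_\xi)(\xi)=3d\sum_l2^{-j}\mathbb E[w_l(\alpha)g_l(\xi)]\le3d^2\tau.$$
Now write $P_\xi=\sum_{j=1}^KD_jP_\xi+(P_\xi-L_KP_\xi)$. Using (B.3) for the last term,
$$\Delta\le\sum_\xi(\rho^\top P_\xi)(\xi)\le3d^2K\tau+d\,2^{-K}\sum_\xi\|P_\xi\|_1\le3d^2K\tau+\Delta/2.$$
Thus $\tau\ge\Delta/(6d^2K)$.

**All scores can be estimated.** On $n$ samples, $C_1$ and $C_2$ have Rademacher complexity $O(\sqrt{\log(2|\mathcal N||\Xi|)/n})$. Write $wg=((w+g)^2-(w-g)^2)/4$. The map $z\mapsto z^2/4$ is 1-Lipschitz on $[-2,2]$. By the contraction inequality, the functions $2^{-j}wg$ have Rademacher complexity of the same order, uniformly in $j$.

Symmetrization, McDiarmid's inequality, and a union bound over $j$ show that the stated sample size estimates every score to within $\Delta/(24d^2K)$. An empirical maximizer therefore has score at least $\Delta/(12d^2K)$. ∎

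## C Proof of Theorem 4.1

**Bounding $N_{\rm P}$ by $N_{\rm R}$.** Algorithm 1 makes at most $Hq$ iterations. By Lemmas 3.1, 3.2, and F.1, and Hoeffding's inequality, each can be made accurate with conditional probability $1-1/(4Hq)$. Since $\eta\ge\varepsilon/(dAH\gamma\ell)^c$ and $N_{\rm R}(\eta)\ge\eta^{-2}$, the total cost is at most $\Lambda N_{\rm R}(\varepsilon/\Lambda)$.

With probability at least $3/4$, all iterations are accurate. By Lemmas 4.2 and 4.4, the algorithm then returns a policy. At that point, $e_h\le3\varepsilon/(8H)$ for every $h$. By Lemmas 4.2 and 4.3, the suboptimality for the original rewards is at most $\beta+3\varepsilon/8+H\eta\le\varepsilon$.

**Bounding $N_{\rm R}$ by $N_{\rm B}$.** Fix a small $\zeta>0$ and let $T=\lceil\log_2(1/\zeta)\rceil$. Labels that are independent of $s\sim\psi_+$ and have mean $\pm4\zeta$ are admissible. With $z=0$, a bandit algorithm must distinguish these two coins, so $N_{\rm B}(\zeta)=\Omega(\zeta^{-2})$.

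One labeled sample simulates one bandit round for any $z$. Repeat the bandit algorithm $O(\log T)$ times and compare the resulting rules on fresh samples. With probability $1-1/(4T)$, the best rule has suboptimality at most $3\zeta$. Replacing it by its more likely arm at each $o$ at most doubles this.

Let $f=\mathbb E[Y|o]$ and $z_0=0$. For $t=1,\dots,T$, solve the bandit with known payoff $z_{t-1}$. Set $z_t=z_{t-1}+2^{-t}$ where the rule chooses arm 1, and $z_t=z_{t-1}-2^{-t}$ elsewhere.

Put $\chi_t=(|f-z_t|-2^{-t})_+$, so that $\chi_0=0$. Where the chosen arm is optimal, $\chi_t\le\chi_{t-1}$. Elsewhere, $\chi_t=|f-z_{t-1}|$, which is the rule's loss at that context. Thus $\mathbb E\chi_t\le\mathbb E\chi_{t-1}+6\zeta$, and $\|f-z_T\|_1\le(6T+1)\zeta$. Consequently,
$$N_{\rm R}((6T+1)\zeta)\le cT^2N_{\rm B}(\zeta).$$
All three upper bounds in the theorem follow after enlarging the constant in $\Lambda$.

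**Bounding $N_{\rm B}$ by $N_{\rm P}$.** By Assumption 2.3, some event $O_+$ has probabilities $p_\pm$ under $\mathcal E^\circ\psi_\pm$ with $\omega=p_+-p_-\ge1/\gamma$. Given a bandit instance, build a POMDP whose first state and observation are the bandit's $(s,o)$.

- Action 1 earns zero and leads to $s_2\sim\psi_Y$.
- Every other action earns $\omega(1+z(o))/2$ and leads to $s_2\sim\psi_-$.
- Later steps use $\mathcal E^\circ$. The second reward is $\mathbf 1\{o_2\in O_+\}$. After that, states are drawn from $\psi_-$ and rewards vanish.

The measures $\mu\cdot\mathcal T_1f(\cdot,a)$ are combinations of $\Pr(s\in\cdot\,,Y=\pm1)$, and $U_h\subset\Psi^\circ$ for $2\le h\le H$. Thus Assumption 2.1 holds. Assumption 2.2 holds with constant one: $U_h$ is spanned by one probability measure for $h\ne2$, and $s_2$ affects only $o_2$.

One bandit round simulates an episode. If a policy's first decision has bandit value $v$, its POMDP value is $p_-+\omega(1+v)/2$. An $\varepsilon$-optimal policy therefore gives a $2\gamma\varepsilon$-optimal rule. ∎

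## D Proofs for Section 4.2

### D.1 Proof of Lemma 4.2

Let $\pi$ be a deterministic policy for steps $h,\dots,H$, and let $V^\pi(s)$ be its value from $s_h=s$. Assumption 2.2 gives $|x(V^\pi)|\le\gamma H\|\mathbb M_hx\|_1$ on $U_h$. By the Hahn–Banach theorem, there is a function $\phi^\pi$ of the window such that
$$\|\phi^\pi\|_\infty\le\gamma H,\qquad x(V^\pi)=(\mathbb M_hx)(\phi^\pi)\quad(x\in U_h).$$
Let $\alpha^\pi=\alpha(\phi^\pi)$, and let $\bar\alpha^\pi$ be its rounding toward zero to multiples of $\eta$. Their entries lie in $[-B,B]$. Apply (3.1) with $w$ equal to the second episode's sign on the event that the coin selects that episode and its index is $i$, and zero otherwise. This gives
$$|(G_h\bar\alpha^\pi)_i-x_{h,i}(V^\pi)|\le(2q\gamma H+d)\eta. \tag{D.1}$$

We show by backward induction that $\bar\alpha^\pi\in\mathcal N_h$. Let $a(o)$ be the first action of $\pi$, and let $\pi_o$ be its continuation after $o$. By induction, $\kappa(o)=(a(o),\bar\alpha^{\pi_o})$ is a rule. It is measurable because $\alpha^{\pi_o}$ is linear in finitely many integrals of $V^{\pi_o}$.

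Put $\Gamma_o(s)=V^{\pi_o}(s)-\mathbb E[(\alpha^{\pi_o})^\top g_{h+1}(Z_{h+1})\mid s_{h+1}=s]$, which vanishes if $h=H$. Up to a rounding error of $d\eta$, the difference $x_{h,i}(V^\pi)-y_i(\kappa)$ equals
$$A\,\mathbb E\big[\sigma\mathbf 1\{a_h=a(o_h)\}\Gamma_{o_h}(s_{h+1})\mid\iota=i\big].$$
The law of $s_{h+1}$ given $(\iota,\sigma,o_h,a_h)$ lies in $U_{h+1}$, so only the restriction of $\Gamma_o$ to $U_{h+1}$ matters. Expand these restrictions in a linearly independent spanner, with measurable coefficients in $[-2,2]$. By (3.1) at step $h+1$, each of the at most $d$ resulting expectations is bounded by $2q\cdot2\cdot\gamma H\eta$. Hence
$$|x_{h,i}(V^\pi)-y_i(\kappa)|\le(4qAd\gamma H+d)\eta. \tag{D.2}$$

Each $\hat f_{i,a,j}$ has error at most $2\eta$, so
$$\mathbb E\max_{a,\alpha'}\|(\hat M-M)(o_h;a,\alpha')\|_\infty\le\epsilon_1:=8q^2A^2d\gamma H\eta.$$
Every rule satisfies $\|y(\kappa)\|_\infty\le1+dB$. For $\|b\|_1\le1$ and a net point $b'$ within $\eta$ of $b$, it follows that
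$$b^\top y(\kappa)\le b^\top y(\kappa_{b'})+2\epsilon_1+2(1+dB)\eta.$$
By separation, $y(\kappa)$ is within $2\epsilon_1+2(1+dB)\eta$ of $\operatorname{conv}\{y(\kappa_b)\}$ in $\ell^\infty$. Add (D.1), (D.2), and the estimation errors $(dB+1)\eta$. The total is at most $\beta$, so (3.2) holds and the induction is complete.

Finally, the choice of $\alpha_1$ and (D.1) give $(G_1\alpha_1)_1\ge J(\pi)-(2dB+2q\gamma H+d)\eta\ge J(\pi)-\beta$. Taking the supremum over deterministic $\pi$ proves the lemma. ∎

### D.2 Proof of Lemma 4.3

Let $v_{h,\alpha}(s)=\mathbb E[\alpha^\top g_h(Z_h)\mid s_h=s]$ under uniform actions, and put $\Phi_h=\mathbb E_{\hat\pi}[v_{h,\alpha_h}(s_h)]$. The node $\alpha_h$ is chosen before step $h$. The factor $A\mathbf 1\{a_h=a(o_h)\}$ in $F_\kappa$ converts the uniform action into the rule's action. Therefore,
$$e_h=\Phi_h-\mathbb E_{\hat\pi}[r_h]-\Phi_{h+1}.$$
Sum over $h$, using $\Phi_1=(G_1\alpha_1)_1$ and $\Phi_{H+1}=0$. ∎

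### D.3 Proof of Lemma 4.4

Fix $h$, and write $x_1,x_2,\dots$ for its probe measures in order. Consider the iteration that adds $x_k$, where $2\le k\le q$. Let $\alpha^\circ$ attain the maximum in Lemma 3.2, and put $R_k(s)=\mathbb E[\rho_h(\alpha^\circ,\xi)\mid s_h=s]$. By that lemma and (3.2),
$$\|R_k\|_\infty\le L,\qquad|x_k(R_k)|\ge\theta,\qquad|x_i(R_k)|\le\beta+(dB+1)\eta\le2\beta\quad(i<k).$$
In Auerbach coordinates on $U_h$, we have $\|x_i\|_2^2\le d$ and $\|R_k\|_2^2\le dL^2$. Put $\zeta=\theta^2/(2dL^2)$ and $\Omega_k=\zeta I+\sum_{i<k}x_ix_i^\top$. Then
$$R_k^\top\Omega_kR_k\le\theta^2/2+4q\beta^2=\theta^2.$$
By Cauchy–Schwarz, $x_k^\top\Omega_k^{-1}x_k\ge1$, so $\det\Omega_{k+1}\ge2\det\Omega_k$. Reaching $q$ probes would imply $2^{q-1}\le(1+q/\zeta)^d$. Since $\log(1/\zeta)=O(\ell)$, this fails when $c_1$ is large. ∎

## E Proofs for Section 5

### E.1 Proof of Lemma 5.1

We describe passes that output functions of $X'$; the others are symmetric. Write $\bar\varphi=\mathbb E[\varphi(X)|X']$.

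**Step 1: the lists shrink.** The functions $\bar\varphi$ with $|\varphi|\le1/2$ lie in the ball of radius $1/2$ of a subspace of $L^\infty$ of dimension at most $d$. They have a $1/(2n_1)$-net in that ball of size at most $(1+2n_1)^d$.

Given $X'$, both label probabilities $(1\pm\bar\varphi)/2$ are at least $1/4$. Hence the likelihood ratio between $\bar\varphi$ and its net point is at most $1+1/n_1$ per sample, and at most $e$ per batch. Let $\Pi$ be the law of the learner's output, averaged over the net. For every labeler, the output law is then at most $\Upsilon\Pi$, where $\Upsilon=e(1+2n_1)^d$.

Condition on the distance sample, and identify outputs with their values on it. Let $N$ be the number of labelers, and put $\tau=\Upsilon^{-1}(\delta_0/N)^{1/(2d)}$. Call an output *light* if its closed ball of radius $5\eta_1$ has $\Pi$-mass below $\tau$. For one labeler, the probability that its first output is light and kept is at most $(\Upsilon\tau)^{2d}=\delta_0/N$.

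Thus, with probability $1-\delta_0$, no kept output is light. The balls around the selected outputs are disjoint, so there are at most $1/\tau$ of them.

Let $S_t$ be the logarithm of the size of list $t$, and put $\kappa_0=d\log n_1+\log(1/\delta_0)$. Since $\log N\le dS_{t-1}+d\log(3/\eta)$, we obtain $S_t\le S_{t-1}/2+O(\kappa_0)$. Therefore,
$$S_t\le2^{1-t}n_1\lambda+O(\kappa_0). \tag{E.1}$$
All sample sizes are fixed in advance using this bound, and the procedure aborts if it fails.

**Step 2: the lists contain best responses.** Fix a tuple $(w_i)_{i\le k}$ with $k\le d$. Call $\varphi=(2d)^{-1}\sum_ib_iw_i$ *critical* if all $b_i\in\eta\mathbb Z\cap[-1,1]$ and $\|\bar\varphi\|_1\le\lambda$. There are at most $(3/\eta)^d$ such functions. A list *answers* the tuple if, for every critical $\varphi$, it contains $\operatorname{sign}f$ for some $f$ with $\|f-\bar\varphi\|_1\le22\eta_1$.

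Consider pass 0, any fixed tuple, and a critical $\varphi$. Let $S=\sum_i|\bar\varphi(X'_i)|$. Since $\mathbb Ee^S\le e^{2n_1\lambda}$, we have $e^S\le e^{2n_1\lambda}/\delta_0$ with probability $1-\delta_0$. With probability $1-2\delta_0$ over the contexts, the learner succeeds on true labels with conditional probability at least $1/2$.

The true labels have density at most $e^S$ with respect to uniform labels. Each random trial therefore succeeds with probability at least $\delta_0e^{-2n_1\lambda}/2$. So some trial succeeds, except with total probability $4\delta_0$.

Now consider a later pass and a tuple from the previous list, chosen before the pass. Its critical functions are labelers. For each of them, all $2d+1$ outputs have error at most $\eta_1$, except with probability $(2d+1)\delta_0$.

Take a distance sample of size $O(\log(2dN/\delta_0)/\eta)$. By the multiplicative Chernoff bound, with probability $1-\delta_0$, the true and empirical distances of all pairs of outputs satisfy
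$$\widehat{\rm dist}\le2\,{\rm dist}+\eta_1,\qquad{\rm dist}\le2\,\widehat{\rm dist}+\eta_1.$$
The first output of a critical labeler is therefore kept. Some selected output is within empirical distance $10\eta_1$ of it, and hence within true distance $22\eta_1$ of $\bar\varphi$. So the new list answers the tuple.

**Step 3: the volume survives.** Suppose that a list answers $(w_i)$, and let $(g_j)$ be any tuple of the same size $k\ge1$. Expanding along column $j$ gives
$$\det\Sigma=\lambda^{k-1}v^*\,Q(w,g_j),\qquad w=\sum_ib_iw_i,\quad|b_i|\le1,$$
because every cofactor is at most $\lambda^{k-1}v^*$ in absolute value. No replacement of $g_j$ has volume above $v^*$, so $\|\bar w\|_1\le\lambda$.

Rounding the $b_i$ gives a critical labeler. The list thus contains $g'=\operatorname{sign}f$ with $\|2df-\bar w\|_1\le222d\eta$. It follows that $Q(w,g')\ge\|\bar w\|_1-444d\eta$. Replacing the columns one at a time moves the whole second tuple into the list and loses at most $444d^2\eta v^*/\lambda$ in volume.

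Start from fixed tuples of volume at least $7v^*/8$, and make this replacement after each pass. The tuple to be answered is always determined before the pass begins. By the choice of $\delta_0$, all the events in Steps 1 and 2 hold with probability $1-\delta/2$. When $c_2$ is large, the last two lists then contain tuples of volume at least $3v^*/4$.

**Step 4: selection and cost.** Perturb each entry of $\Sigma$ by at most $\eta$. Expanding the determinant in minors of the perturbation shows that the volume changes by at most
$$v^*\sum_{i\ge1}\binom ki^2i!\,(\eta/\lambda)^i\le v^*\sum_{i\ge1}(d^2\eta/\lambda)^i\le v^*/8.$$
The selected tuples therefore have volume at least $v^*/2$.

By (E.1) and Hoeffding's inequality, selection needs $O(n_1\lambda/\eta+\kappa_0/\eta^2)$ samples. Each distance sample is at most $O(d)$ times this size. Finally, $\log n_1\le n_1\eta^2+2\log(1/\eta)$ and $n_1\ge\eta^{-2}$. Hence the total number of samples is as claimed. ∎

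### E.2 Proof of Lemma 5.2

For one step, apply Lemmas 2.4 and F.2 with $V=a_t$.

For a longer interval, split it into halves with data $Z^1$ and $Z^2$. Given an exterior label $Y$, set $X=(Y,Z^1)$ and $X'=Z^2$. Labels drawn from $X$ are exterior for the second half. Labels drawn from $(Y,Z^2)$ are exterior for the first half. By Lemma F.2, both views have $(O(n^{(j)}(\eta_0/20)),\eta_0)$-learners, for an accuracy $\eta_0$ chosen below.

Let the second half be $\{t,\dots,t'\}$. The form $Q(w,g)$ depends on $g$ only through the linear map
$$U_t\to U_{t'+1},\qquad x\mapsto\mathbb E_{s_t\sim x}[g(Z^2)\mathbf 1\{s_{t'+1}\in\cdot\}].$$
Its rank is therefore at most $D=d^2$. Apply Lemma 5.1 with rank $D$, accuracy $\eta_0$, and $\delta=1/8$. Let $\lambda$ be the corresponding threshold.

Put $p_j=\mathbb E[g_j(X')|X]$ and $p'_i=\mathbb E[w_i(X)|X']$, and define $k_0(x,x')=p(x)^\top\Sigma^{-1}p'(x')$. The same formula, for a nonsingular minor of maximal size, gives an exact density $k$ of $(X,X')$ with respect to the product of its marginals. Norms of kernels below refer to this product.

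The kernel $k-k_0$ has rank at most $2D$. By (5.1), its integral against any product of functions bounded by one is at most $2\lambda$. Expand it in an Auerbach basis of its range in $L^1$. Each coefficient function has norm at most $2\lambda$, so $\|k-k_0\|_1\le4D\lambda$.

Using fresh data and Lemma F.1, estimate the entries of $p$ and $p'$, and the functions $\Pr(Y=y|Z^1)$, to $L^1$ error $5\eta_0$. Estimate $\Sigma$ to entrywise error $\eta_0$. All these estimates succeed with probability $7/8$. By (5.1) and a Neumann series, $\hat\Sigma$ is invertible and the entries of $\hat\Sigma^{-1}$ are at most $4/\lambda$ in absolute value.

Let $u=\Sigma^{-\top}p$ and $v=\Sigma^{-1}p'$. By (5.1), their entries have $L^1$ norm at most two. Write $\hat p=\hat\Sigma^\top u+e$ and $\hat p'=\hat\Sigma v+e'$. The entries of $e$ and $e'$ have norm at most $7D\eta_0$. For $\hat k=\hat p^\top\hat\Sigma^{-1}\hat p'$,
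$$\hat k-k_0=u^\top(\hat\Sigma-\Sigma)v+u^\top e'+e^\top v+e^\top\hat\Sigma^{-1}e'.$$
Thus $\|\hat k-k_0\|_1=O(D^2\eta_0+D^4\eta_0^2/\lambda)=O(\lambda)$. Moreover, the entries of $\hat\Sigma^{-1}\hat p'=v+\hat\Sigma^{-1}e'$ have norm at most three. Hence $\|\hat k(x,\cdot)\|_1\le3D$ for every $x$.

It follows that $\widehat{\Pr}(y|z^1)\,\hat k((y,z^1),z^2)$ approximates the density of $\Pr((Z^1,Z^2)\in\cdot\,,Y=y)$, with respect to the product of the laws of $Z^1$ and $Z^2$, to $L^1$ error $O(D\lambda)$. By (F.1), this gives a regression estimate with error $O(D\lambda)$. Taking $\eta_0=\eta/(2d\log(2/\eta))^c$ proves the recursion. ∎

## F Auxiliary Lemmas

The first lemma is the standard confidence amplification of Nemirovski and Yudin (1983).

**Lemma F.1.** An $(n,\eta)$-learner can be converted into one with error $5\eta$, failure probability $\delta$, and sample size $O(n\log(2/\delta))$.

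*Proof.* Run it $O(\log(2/\delta))$ times. With probability $1-\delta/2$, more than half of the outputs have error at most $\eta$. Estimate all pairwise distances to within $\eta$, using $O(\eta^{-2}\log(2/\delta))$ further samples. Return an output whose estimated distance to more than half of the outputs is at most $3\eta$. Such an output exists, and it is within $4\eta$ of an accurate one. ∎

For nonnegative $p_\pm$ and $\hat p_\pm$, let $\hat f=(\hat p_+-\hat p_-)/(\hat p_++\hat p_-)$, with $0/0=0$. Since $|\hat f|\le1$,
$$\big|(p_++p_-)\hat f-(p_+-p_-)\big|\le2|\hat p_+-p_+|+2|\hat p_--p_-|. \tag{F.1}$$
Integrating shows that an estimate of the joint density of $(Z,Y)$ gives a regression estimate with at most twice its $L^1$ error. Negative density estimates may first be replaced by zero. The reference measure need not be known.

**Lemma F.2.** Let $V$ take $k$ values. Suppose that the context $Z$ has an $(n,\eta)$-learner for all labels $2\cdot\mathbf 1\{V=v,Y=y\}-1$. Then the context $(V,Z)$ has an $(O(n\log(2k)),10k\eta)$-learner for $Y$.

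*Proof.* Use Lemma F.1 with $\delta=1/(8k)$ to estimate each of the $2k$ functions $\Pr(V=v,Y=y|Z)$ to error $5\eta/2$. The total error is at most $5k\eta$. Now apply (F.1). ∎
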